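\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\Uad}{\mathcal U_{\mathsf{ad}}}
\newcommand{\Yad}{\mathcal Y_{\mathsf{ad}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A minimum-norm proof of model reduction error bounds for\\ regularized output-constrained control of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Kartmann, Manucci, Unger, and Volkwein on model reduction for optimal control of switched linear systems. The setting has invertible mass matrices, state jumps, quadratic tracking costs, closed convex input constraints, and Moreau--Yosida-regularized convex output constraints. A slack variable turns the control problem into the search for the shortest vector in a convex set, and the error to be estimated becomes the distance between two such vectors. The a posteriori bounds for the optimal solution and for the optimal value then follow together, with the original constants, from the projection theorem. When the generalized Lyapunov equations are uniquely solvable, one transposition rule shows that passing to the adjoint exchanges their solutions. The same rule shows that piecewise balanced reduction, whenever it is defined and with matching singular vectors, commutes with taking the adjoint.
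\end{abstract}

\noindent\textbf{Key words.} Switched linear systems, model reduction, a posteriori error bounds, projection theorem, balanced truncation.

\smallskip
\noindent\textbf{MSC codes.} 49M05, 93A15, 93C30

\section{Introduction}

This note concerns the optimal control of a \emph{switched linear system} (SLS)
\begin{equation}\label{eq:fom}
\Sigma\quad\left\{\quad
\begin{aligned}
E_{\sigma(t)}\dot x(t)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)=0,\\
x(t^+)&=K_{\sigma(t^+),\sigma(t^-)}\,x(t^-),\\
y(t)&=C_{\sigma(t)}x(t),
\end{aligned}\right.
\end{equation}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$, and output $y(t)\in\R^p$. The prescribed signal $\sigma$ takes values in $\{1,\dots,L\}$ and jumps finitely often in the horizon $[0,T]$. Each $E_j$ is invertible, and $K_{jj}=I$. By variation of constants between the jumps, the map $G\colon u\mapsto y$ of this \emph{full-order model} (FOM) is a bounded linear operator from $L^2(0,T;\R^m)$ to $L^2(0,T;\R^p)$.

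Let $\Uad\subseteq L^2(0,T;\R^m)$ and $\Yad\subseteq L^2(0,T;\R^p)$ be nonempty, closed, and convex; pointwise convex constraints are a special case. Write $\Pi$ for the metric projection onto $\Yad$. Given references $u_{\mathrm d},y_{\mathrm d}\in L^2$ and weights $\lambda,\gamma>0$, the Moreau--Yosida-regularized \emph{optimal control problem} (OCP) is
\begin{equation}\label{eq:ocp}
\min_{u\in\Uad}J_\gamma(Gu,u),\qquad
J_\gamma(y,u):=\tfrac12\|y-y_{\mathrm d}\|^2+\tfrac\lambda2\|u-u_{\mathrm d}\|^2+\tfrac\gamma2\|y-\Pi y\|^2 .
\end{equation}
We denote the optimal control by $u^\star$, and set $y^\star:=Gu^\star$ and $J^\star:=J_\gamma(y^\star,u^\star)$. The \emph{approximate multiplier} is $\xi^\star:=\gamma(y^\star-\Pi y^\star)$.

A Petrov--Galerkin \emph{reduced-order model} (ROM) is specified by trial and test matrices $V_j,W_j\in\R^{n\times r}$ for which $W_j^\T E_jV_j$ is invertible. It is the system $\tilde\Sigma$ of the form \eqref{eq:fom} with
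\begin{equation}\label{eq:rom}
\begin{gathered}
\tilde E_j=W_j^\T E_jV_j,\qquad \tilde A_j=W_j^\T A_jV_j,\qquad \tilde B_j=W_j^\T B_j,\qquad \tilde C_j=C_jV_j,\\
\tilde E_i\tilde K_{ij}=W_i^\T E_iK_{ij}V_j .
\end{gathered}
\end{equation}
Replacing $G$ in \eqref{eq:ocp} by the input-output map $\tilde G$ of $\tilde\Sigma$ gives the reduced OCP. Its optimal quantities are written $\tilde u,\tilde y,\tilde\xi,\tilde J$. The task is to bound their errors without solving \eqref{eq:ocp}.

\subsection{Literature review}

The results reproved here are due to Kartmann, Manucci, Unger, and Volkwein \cite{KMUV}. They bound the error in the optimal solution \cite[Thm.~2.4]{KMUV} and in the optimal value \cite[Thm.~2.5]{KMUV}. They also show that the \emph{piecewise balanced reduction} (PBR) of \cite{ManU} commutes with taking the adjoint \cite[Thm.~3.3]{KMUV}.

Their proof of the first bound extends an argument from \cite{MPC}. It uses the full and reduced optimality systems, a monotonicity property of the multiplier, and three weighted Young inequalities. The second bound has a separate proof, based on convexity and on Lipschitz continuity of the gradient of the output cost. Earlier a posteriori bounds for reduced OCPs include \cite{DG,TV}.

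The tools we use are classical. Treating quadratic control problems as minimum-norm problems is a theme of \cite{Lue}, and our slack variable is the one in the definition of the Moreau envelope \cite{BC}. Testing each of two variational inequalities with an element of its own constraint set that is close to the other solution is familiar from Falk \cite{Falk}. The resulting picture is a hypercircle in the sense of Prager and Synge \cite{PS}. For related error identities, see \cite{Mali} on elliptic control problems and \cite{BK} on convex minimization. For time-invariant systems, balanced truncation is applied to state and adjoint simultaneously in \cite{AHHS}. Transposed switched systems and their Gramians are used in \cite{PWL}.

\subsection{Outline and main contributions}

The contribution consists of simpler proofs. All three theorems are obtained with the constants of \cite{KMUV} and under no additional hypotheses, and no lemma of that paper is used.

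First, Section~\ref{sec:err} proves both error bounds at once, for every ROM \eqref{eq:rom} (Theorem~\ref{thm:main}). This is the principal simplification. The weighted error in output, control, and multiplier turns out to be exactly the distance between the shortest vectors of two convex sets. The proof needs only the projection theorem and the identification of the adjoint operator. Optimality systems, the multiplier lemma, derivatives of the penalty, and the tuning of Young parameters all drop out.

Second, Section~\ref{sec:pbr} proves the duality theorem for uniquely solvable Lyapunov equations (Theorem~\ref{thm:dual}). The coefficients of these equations are themselves two-sided projections of the modes, just like the reduced matrices. One transposition rule therefore replaces both matrix-by-matrix verifications in \cite{KMUV}. The step that transposes the singular value decomposition is the same as there.

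Third, Corollary~\ref{cor:pbr} recovers the combined certificate \cite[Cor.~3.5]{KMUV}. As in that paper, valid output error bounds for the two reduced systems are a hypothesis.

\subsection{Notation}

Norms and inner products are those of $L^2$ or of products of $L^2$ spaces, and $G^*$ is the Hilbert space adjoint of $G$. We put
\[
F_{ij}:=E_iK_{ij},
\]
so that a switch from mode $j$ to mode $i$ reads $E_ix(t^+)=F_{ij}x(t^-)$.

\section{Error estimates for the optimal solution and the optimal value}\label{sec:err}

The \emph{adjoint system} with input $g\in L^2(0,T;\R^p)$, state $w$, and output $q$ is
\begin{equation}\label{eq:adj}
\Sigma^\T\quad\left\{\quad
\begin{aligned}
-E_{\sigma(t)}^\T\dot w(t)&=A_{\sigma(t)}^\T w(t)+C_{\sigma(t)}^\T g(t),\qquad w(T)=0,\\
E_j^\T w(t^-)&=F_{ij}^\T w(t^+)\quad\text{at a switch from $j$ to $i$},\\
q(t)&=B_{\sigma(t)}^\T w(t).
\end{aligned}\right.
\end{equation}
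Its output is $q=G^*g$. Indeed, for a solution of \eqref{eq:fom}, the function $w^\T E_\sigma x$ has derivative $q^\T u-g^\T y$ between switches. Both of its one-sided limits at a switch equal $w(t^+)^\T F_{ij}x(t^-)$, and it vanishes at $0$ and $T$. Integration gives $\ip qu=\ip g{Gu}$. In the same way, $\tilde G^*g$ is the output of the adjoint $\tilde\Sigma^\T$ of the ROM.

We use the projection theorem \cite[Sec.~3.12]{Lue} in the following form: a nonempty closed convex subset $Z$ of a real Hilbert space has exactly one element $z_0$ of least norm, and
\begin{equation}\label{eq:proj}
\ip{z_0}{z-z_0}\ge0\qquad\text{for all }z\in Z.
\end{equation}
To apply it, introduce a slack variable $v$ and define
\[
\rho(u,v):=\bigl(Gu-y_{\mathrm d},\ \sqrt\lambda\,(u-u_{\mathrm d}),\ \sqrt\gamma\,(Gu-v)\bigr),\qquad Z:=\rho(\Uad\times\Yad).
\]

\begin{proposition}[Minimum-norm formulation]\label{prop:min}
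The set $Z$ is nonempty, closed, and convex, and \eqref{eq:ocp} has a unique solution. The element of least norm in $Z$ is
\[
z^\star=\rho(u^\star,\Pi y^\star)=\bigl(y^\star-y_{\mathrm d},\ \sqrt\lambda\,(u^\star-u_{\mathrm d}),\ \xi^\star/\sqrt\gamma\bigr),
\qquad\text{and}\qquad J^\star=\tfrac12\|z^\star\|^2 .
\]
\end{proposition}

\begin{proof}
The map $\rho$ is continuous and affine, and $(u,v)$ can be recovered continuously from $\rho(u,v)$. Hence $Z$ is nonempty, closed, and convex. For fixed $u$, the minimum of $\frac12\|\rho(u,v)\|^2$ over $v\in\Yad$ equals $J_\gamma(Gu,u)$ and is attained only at $v=\Pi Gu$. The projection theorem now gives the remaining claims.
\end{proof}

The proposition also applies with $\tilde G$ in place of $G$, which defines $\tilde\rho$, $\tilde Z$, and $\tilde z$. The error bounds involve the quantities
\begin{equation}\label{eq:gab}
g:=\tilde y-y_{\mathrm d}+\tilde\xi,\qquad a:=(G-\tilde G)\tilde u,\qquad b:=(G-\tilde G)^*g .
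\end{equation}
Thus $a$ is the forward output error for the input $\tilde u$, and $b$ is the adjoint output error for the input $g$. In the notation of \cite{KMUV}, they are $\mathbf y(\tilde{\mathbf u}^\star)-\tilde{\mathbf y}^\star$ and $\mathbf q(\tilde{\mathbf y}^\star,\tilde{\boldsymbol\xi}^\star)-\tilde{\mathbf q}^\star$.

\begin{theorem}[A posteriori error estimates; {\cite[Thms.~2.4 and 2.5]{KMUV}}]\label{thm:main}
For every ROM \eqref{eq:rom},
\begin{equation}\label{eq:sol}
e:=\Bigl(\|y^\star-\tilde y\|^2+\lambda\|u^\star-\tilde u\|^2+\tfrac1\gamma\|\xi^\star-\tilde\xi\|^2\Bigr)^{1/2}
\le\Bigl((1+\gamma)\|a\|^2+\tfrac1\lambda\|b\|^2\Bigr)^{1/2}=:\Delta
\end{equation}
and
\begin{equation}\label{eq:val}
\eta_-:=\ip ga-\tfrac1{2\lambda}\|b\|^2\ \le\ J^\star-\tilde J\ \le\ \ip ga+\tfrac{1+\gamma}2\|a\|^2=:\eta_+ .
\end{equation}
In particular, $|J^\star-\tilde J|\le\max\{|\eta_-|,|\eta_+|\}$.
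\end{theorem}

\begin{proof}
Put $\delta:=z^\star-\tilde z$, $\alpha:=(a,0,\sqrt\gamma\,a)$, and $\beta:=(0,b/\sqrt\lambda,0)$. Then $\|\delta\|=e$ and $\|\alpha-\beta\|=\Delta$. With $D:=G-\tilde G$, we have for all $(u,v)$
\begin{equation}\label{eq:key}
(\rho-\tilde\rho)(u,v)=(Du,0,\sqrt\gamma\,Du),\qquad\text{so}\qquad
\ip{\tilde z}{(\rho-\tilde\rho)(u,v)}=\ip g{Du}=\ip bu .
\end{equation}
We insert each optimal pair into the other model. At $(\tilde u,\Pi\tilde y)$, \eqref{eq:key} shows that $\tilde z+\alpha\in Z$ and $\ip{\tilde z}\alpha=\ip ga=\ip b{\tilde u}$. Hence \eqref{eq:proj} for $Z$ gives
\begin{equation}\label{eq:A}
\ip{z^\star}{\alpha-\delta}\ge0 .
\end{equation}
For $z':=\tilde\rho(u^\star,\Pi y^\star)\in\tilde Z$, \eqref{eq:proj} for $\tilde Z$ and \eqref{eq:key} give
\begin{equation}\label{eq:B}
\ip{\tilde z}\delta\ \ge\ \ip{\tilde z}{z^\star-z'}=\ip b{u^\star}=\ip{\tilde z}\alpha+\ip\beta\delta .
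\end{equation}
The sum of \eqref{eq:A} and \eqref{eq:B} is
\begin{equation}\label{eq:ball}
\|\delta\|^2\le\ip{\alpha-\beta}\delta ,
\end{equation}
and \eqref{eq:sol} follows by the Cauchy--Schwarz inequality. Finally, $\tilde z+\alpha\in Z$ and \eqref{eq:B} yield, respectively,
\begin{align*}
J^\star-\tilde J&\le\tfrac12\|\tilde z+\alpha\|^2-\tfrac12\|\tilde z\|^2=\eta_+,\\
J^\star-\tilde J&=\ip{\tilde z}\delta+\tfrac12\|\delta\|^2\ge\ip{\tilde z}\alpha+\ip\beta\delta+\tfrac12\|\delta\|^2=\eta_-+\tfrac12\|\delta+\beta\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{remark}[Halving the bound]
Inequality \eqref{eq:ball} is equivalent to $\|\delta-\frac12(\alpha-\beta)\|\le\frac12\Delta$. Consequently, the corrected triple
\[
\bigl(\tilde y+\tfrac12a,\ \ \tilde u-\tfrac1{2\lambda}b,\ \ \tilde\xi+\tfrac\gamma2a\bigr)
\]
approximates $(y^\star,u^\star,\xi^\star)$ to within $\Delta/2$ in the norm of \eqref{eq:sol}. It requires no simulation beyond those for $a$ and $b$. The corrected control may leave $\Uad$, but projecting it back does not increase its error.
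\end{remark}

\begin{remark}[Shifted penalties]
The augmented Lagrangian variant \cite[Rem.~2.6]{KMUV} with shift $s\in L^2$ is the case in which $\Yad$ is replaced by $\Yad-s/\gamma$. Its additive constant cancels in $J^\star-\tilde J$.
\end{remark}

\section{Piecewise balanced reduction and the adjoint system}\label{sec:pbr}

\subsection{The PBR construction}

We recall the method of \cite{ManU} as it is formulated in \cite[Sec.~3.1]{KMUV}. For each mode $i$, consider the \emph{generalized Lyapunov equations} (GLEs)
\begin{subequations}\label{eq:gle}
\begin{align}
A_iP_iE_i^\T+E_iP_iA_i^\T+\sum_{j=1}^L\bigl(N_{ij}P_iN_{ij}^\T+B_{ij}B_{ij}^\T\bigr)&=0,\label{eq:reach}\\
A_i^\T Q_iE_i+E_i^\T Q_iA_i+\sum_{j=1}^L\bigl(N_{ij}^\T Q_iN_{ij}+C_{ij}^\T C_{ij}\bigr)&=0,\label{eq:obs}
\end{align}
\end{subequations}
where $N_{ij}:=E_iK_{ij}E_j^{-1}A_jK_{ji}-A_i$, $B_{ij}:=E_iK_{ij}E_j^{-1}B_j$, and $C_{ij}:=C_jK_{ji}$.

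\begin{assumption}\label{ass}
Each equation in \eqref{eq:gle} has exactly one solution.
\end{assumption}

To reduce to order $r$, choose factorizations $P_i=S_iS_i^\T$ and $Q_i=R_iR_i^\T$, and a singular value decomposition of $S_i^\T E_i^\T R_i$. Let the diagonal matrix $\Lambda_i$ hold the $r$ retained positive singular values. Let $U_i$ and $\Psi_i$ hold the corresponding left and right singular vectors, and set
\begin{equation}\label{eq:bases}
V_i:=S_iU_i\Lambda_i^{-1/2},\qquad W_i:=R_i\Psi_i\Lambda_i^{-1/2}.
\end{equation}
Then $W_i^\T E_iV_i=I$. We call any family $(V_i,W_i)$ obtained in this way \emph{PBR bases} of $\Sigma$, with the trial matrix listed first. The associated system \eqref{eq:rom} is a \emph{PBR-ROM}.

\subsection{Duality of the PBR}

For a triple $M=(A,B,C)$ and matrices $W,V$, write
\[
M^\T:=(A^\T,C^\T,B^\T),\qquad M[W,V]:=(W^\T AV,\ W^\T B,\ CV).
\]
Transposition exchanges the test and trial matrices:
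\begin{equation}\label{eq:rule}
M[W,V]^\T=M^\T[V,W].
\end{equation}
We describe $\Sigma$ by its data $(E_j,M_j,F_{ij})$, where $M_j:=(A_j,B_j,C_j)$. In reversed time, \eqref{eq:adj} is an SLS in which every switch is traversed in the opposite direction. By \eqref{eq:adj} and \eqref{eq:rom}, the data of the adjoint and of the ROM are therefore
\begin{equation}\label{eq:data}
\Sigma^\T=\bigl(E_j^\T,\ M_j^\T,\ F_{ji}^\T\bigr),\qquad
\tilde\Sigma=\bigl(W_j^\T E_jV_j,\ M_j[W_j,V_j],\ W_i^\T F_{ij}V_j\bigr).
\end{equation}
The GLEs and the PBR of the adjoint are those of this time-reversed system.

\begin{theorem}[Reduction commutes with the adjoint; {\cite[Thm.~3.3]{KMUV}}]\label{thm:dual}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[\textup{(i)}] The GLEs of $\Sigma^\T$ have the unique solutions $P_i^{\mathrm{ad}}=Q_i$ and $Q_i^{\mathrm{ad}}=P_i$.
\item[\textup{(ii)}] If $(V_i,W_i)$ are PBR bases of $\Sigma$, then $(W_i,V_i)$ are PBR bases of $\Sigma^\T$. The resulting PBR-ROM of $\Sigma^\T$ equals $\tilde\Sigma^\T$.
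\end{enumerate}
\end{theorem}

\begin{proof}
(i) The coefficients of \eqref{eq:gle} are given by
\[
(A_i+N_{ij},\ B_{ij},\ C_{ij})=M_j\bigl[E_j^{-\T}F_{ij}^\T,\ E_j^{-1}F_{ji}\bigr].
\]
Passing to $\Sigma^\T$ transposes $M_j$ and swaps the two arguments in brackets. By \eqref{eq:rule}, it thus replaces $(N_{ij},B_{ij},C_{ij})$ by $(N_{ij}^\T,C_{ij}^\T,B_{ij}^\T)$. As $E_i$ and $A_i$ are transposed too, \eqref{eq:reach} and \eqref{eq:obs} are interchanged.

(ii) By (i), the factors $S_i$ and $R_i$ serve for $\Sigma^\T$ in the opposite order. The matrix to be decomposed becomes $R_i^\T E_iS_i=(S_i^\T E_i^\T R_i)^\T$. This swaps $U_i$ with $\Psi_i$, and hence $V_i$ with $W_i$ in \eqref{eq:bases}. By \eqref{eq:data} and \eqref{eq:rule}, projecting $\Sigma^\T$ with the swapped bases gives
\[
\bigl(V_j^\T E_j^\T W_j,\ M_j^\T[V_j,W_j],\ V_i^\T F_{ji}^\T W_j\bigr)=\tilde\Sigma^\T .\qedhere
\]
\end{proof}

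\begin{remark}[On the hypotheses]
Singular vectors are not unique, so (ii) compares matching choices, as does the proof in \cite{KMUV}. That paper also assumes asymptotically stable modes, which the argument above does not need.

In both papers, (ii) presupposes that a PBR-ROM exists, and in particular that $P_i$ and $Q_i$ are positive semidefinite. Contrary to a statement in \cite[Sec.~3.1]{KMUV}, stability and Assumption~\ref{ass} do not guarantee this. For two scalar modes with $E_j=B_j=C_j=K_{ij}=1$, $A_1=-1$, and $A_2=-4$, the unique solutions are $P_1=Q_1=-2/7$ and $P_2=Q_2=-2$. Part (i) holds regardless.
\end{remark}

\subsection{Consequences for the OCP error bounds}

The two theorems combine with any valid output error estimator for PBR. In \cite{KMUV}, the estimator of \cite[Thm.~4.3]{ManU} plays this role and is assumed to apply to both systems.

\begin{corollary}[PBR certificate; {\cite[Cor.~3.5]{KMUV}}]\label{cor:pbr}
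Let Assumption~\ref{ass} hold, and let $\tilde\Sigma$ be a PBR-ROM. Suppose that $\Delta_{\mathrm{pr}}$ bounds its $L^2$ output error for the input $\tilde u$. Suppose also that $\Delta_{\mathrm{ad}}$ bounds the $L^2$ output error of the matching PBR-ROM of $\Sigma^\T$ for the input $g$. Then
\[
e\le\Delta\le\Bigl((1+\gamma)\Delta_{\mathrm{pr}}^2+\tfrac1\lambda\Delta_{\mathrm{ad}}^2\Bigr)^{1/2}
\]
and
\[
-\|g\|\Delta_{\mathrm{pr}}-\tfrac1{2\lambda}\Delta_{\mathrm{ad}}^2\ \le\ \eta_-\ \le\ J^\star-\tilde J\ \le\ \eta_+\ \le\ \|g\|\Delta_{\mathrm{pr}}+\tfrac{1+\gamma}2\Delta_{\mathrm{pr}}^2 .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dual}(ii), the reduced adjoint has output $\tilde G^*g$, so $\|b\|\le\Delta_{\mathrm{ad}}$. Insert this, $\|a\|\le\Delta_{\mathrm{pr}}$, and $|\ip ga|\le\|g\|\Delta_{\mathrm{pr}}$ into Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Operator norm bounds]
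If a bound $\|G-\tilde G\|\le c_r$ is available, the duality theorem is not needed. An operator and its adjoint have the same norm, so \eqref{eq:gab} and \eqref{eq:sol} give
\[
e\le c_r\Bigl((1+\gamma)\|\tilde u\|^2+\tfrac1\lambda\|g\|^2\Bigr)^{1/2}.
\]
This is the online-efficient estimate \cite[(3.18)]{KMUV}. It holds for every ROM \eqref{eq:rom} with such a bound, whether balanced or not.
\end{remark}

\section{Conclusion}

At a fixed regularization parameter, the full and reduced OCPs each select the shortest vector of a closed convex set. Comparing these two vectors gives both a posteriori bounds of \cite{KMUV} in one argument, and shows that a computable correction halves the bound for the optimal solution. Under unique solvability of the GLEs, the duality of PBR rests on the rule that transposition exchanges test and trial matrices.

\end{document}
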